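# Posterior Means in Nonlinear Panel Models with Individual and Time Effects: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Zhang, Chen, Li and Fernández-Val (2026) expand the posterior means of the common parameters and the fixed effects in nonlinear two-way panels, up to and including the incidental parameter bias. Their argument requires bounds on cumulants of every order. We derive the same expansion, with the same remainder rates and the same smoothness, moment and mixing conditions, from one integration by parts. The nonlinear part of the posterior score has a vanishing Lipschitz constant, so its posterior mean can be replaced by a Gaussian mean. We also state two conditions that the original argument uses implicitly, and show that the expansion can fail without either of them.

**Keywords.** Two-way fixed effects, posterior mean, incidental parameters, log-concavity.

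## 1. Introduction

A nonlinear panel model with individual and time effects has $N+T$ nuisance parameters and $NT$ observations. When $N$ and $T$ are comparable, the fixed effects estimator of the common parameter generally has a bias as large as its standard error. Yan et al. (2026) remove this bias by taking posterior means under a suitable prior. Their main result, Theorem 1, is an expansion of these posterior means. Their priors and limit distributions are derived from it.

The difficulty is that the integrals have growing dimension. Yan et al. write each posterior mean as a ratio of Gaussian integrals and expand the ratio in an infinite series of joint cumulants. They evaluate the first term by Wick's formula and defer the bounds on the others to a supplement. These bounds rest on a list of tensor-norm conditions taken from Fernández-Val and Weidner (2016).

This paper gives a proof with no series. Rescale the parameter to a vector $z$ whose coordinates have posterior spread of order one. Write the gradient of the log posterior as $s-Jz+\rho(z)$, where $s$ is the score at the truth and $J$ is the expected information. This gradient has posterior mean zero, so the posterior mean of $z$ is
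$$J^{-1}\big(s+\text{posterior mean of }\rho\big).$$
Two properties of $\rho$ finish the argument. First, $\rho$ is bounded in mean square under $\mathcal N(J^{-1}s,J^{-1})$, which puts the posterior within a *bounded* Wasserstein distance of this Gaussian law. Second, the Lipschitz constant of $\rho$ *tends to zero*. The posterior and Gaussian means of $\rho$ therefore agree asymptotically. To leading order, the Gaussian mean is that of a quadratic polynomial, and it equals the bias term.

These properties hold on a convex set around the truth, and concavity of the log-likelihood controls the rest of the space. The outside inputs are three classical inequalities, stated in Appendix A. No lemma of Yan et al. or of Fernández-Val and Weidner is used.

The statement needs one qualification. The hypotheses printed in Yan et al. restrict the prior only near the truth, and they do not bound the profile information away from zero. Read literally, their theorem fails on both counts (Section 4.2). Their proof takes the information bound as given and applies the local prior bounds under integrals over the whole space. We keep the information bound and replace the second step by a weaker growth condition. That condition is automatic if the integrals run over the region where the prior is assumed regular.

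**Literature review.** This paper draws on three strands of work. The first concerns bias correction in panels. The asymptotic framework is that of Fernández-Val and Weidner (2016). Arellano and Bonhomme (2009) characterize bias-reducing priors for one-way panels, and Jochmans and Otsu (2019) give likelihood corrections for two-way models. The expansion proved here is due to Yan et al. (2026), and we know of no other proof of it.

The second strand is the Laplace approximation in growing dimension (Shun and McCullagh, 1995). Katsevich (2023) gives a skew correction for the mean, and Katsevich and Katsevich (2026) obtain expansions of any order by changes of variables. The latter require the dimension to be small relative to the curvature. In a two-way panel, the dimension and the curvature in the direction of one effect are both of order $\sqrt{NT}$.

The third strand is closest in method. Bounding a Wasserstein distance by a difference of scores goes back to Bobkov and Götze (1999) and Otto and Villani (2000). Huggins et al. (2018) apply such bounds to posteriors, and Kasprzak et al. (2022) use the logarithmic Sobolev inequality on a neighborhood of the mode. These applications seek a small distance, whereas we need only a bounded one. Dehaene and Barthelmé (2016) combine integration by parts with log-concavity to approximate moments in one dimension. Integration by parts is also used for posterior moments of a logistic network model in arXiv:2612.27832. Our tail bound adapts the lemma of Borell (1974), and our moment bound uses the standard argument of Andrews (1991, Lemma 1).

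**Outline of the paper.** Section 2 sets out the model and assumptions. Section 3 states a general lemma and the theorem. Section 4 examines the two implicit conditions in specific models, and Section 5 concludes. The Appendix contains the proofs.

## 2. Model and Estimators

### 2.1 Model

We observe $(Y_{it},X_{it})$ for $i\le N$ and $t\le T$. Observation $(i,t)$ has log-likelihood $\ell_{it}(\beta,\pi_{it})$, where $\beta\in\mathbb R^k$ and $\pi_{it}=\alpha_i+\gamma_t$. Put
$$\phi=(\alpha',\gamma')',\qquad \theta=(\beta',\phi')',\qquad n=\sqrt{NT},\qquad d=k+N+T.$$
The normalized log-likelihood is
$$\mathcal L(\theta)=\frac1n\Big\{\sum_{i,t}\ell_{it}(\beta,\alpha_i+\gamma_t)-\frac b2(v'\phi)^2\Big\},$$
where $b>0$ is fixed and $v'\phi=\sum_i\alpha_i-\sum_t\gamma_t$.

### 2.2 Estimators

Let $p(\theta)\ge0$ be a prior, possibly improper and data-dependent. The estimators are the posterior means
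$$\begin{pmatrix}\widehat\beta^E\\ \widehat\phi^E\end{pmatrix}=\frac{\int\theta\,e^{n\mathcal L(\theta)}p(\theta)\,d\theta}{\int e^{n\mathcal L(\theta)}p(\theta)\,d\theta}.$$

### 2.3 Notation and Assumptions

As in Yan et al., the expectation $\mathbb E$ is conditional on the effects, the initial conditions and any strictly exogenous regressors. We treat these as nonrandom. Unconditional statements follow by dominated convergence.

A bar denotes expectation under $\mathbb E$, and a tilde denotes the deviation from it. Functions without arguments are evaluated at the true value $\theta_0$. We write $\mathcal S=\partial_\phi\mathcal L$ and $\mathcal H=-\partial_{\phi\phi'}\mathcal L$, and define
$$U^{(0)}=\partial_\beta\mathcal L+[\partial_{\beta\phi'}\overline{\mathcal L}]\overline{\mathcal H}^{-1}\mathcal S,\qquad 
\overline W=-\frac1n\Big(\partial_{\beta\beta'}\overline{\mathcal L}+[\partial_{\beta\phi'}\overline{\mathcal L}]\overline{\mathcal H}^{-1}[\partial_{\phi\beta'}\overline{\mathcal L}]\Big),$$
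$$\mathcal D(\theta)=\frac12\ln\det\overline{\mathcal H}(\theta)-\frac n2\,\widetilde{\mathcal S}(\theta)'\,\overline{\mathcal H}(\theta)^{-1}\widetilde{\mathcal S}(\theta).\tag{2.1}$$

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius norm is $\|\cdot\|_F$, and the $\ell_m$ norm of a vector is $\|\cdot\|_m$. Stochastic orders of vectors refer to the Euclidean norm. The constant $C$ may change from line to line but does not depend on $N$ or $T$. We abbreviate "with probability approaching one" to wpa1.

Fix $\epsilon>0$ and let $\Theta_\epsilon$ be the convex set of $\theta$ with $\|(\beta-\beta_0,\pi_{it}-\pi_{it0})\|<\epsilon$ for all $i,t$.

**Assumption 2.1 (Panel model).** Let $\nu>0$ and $\mu>4(8+\nu)/\nu$.

(i) $N,T\to\infty$, and $N/T$ has a limit in $(0,\infty)$.

(ii) The data are independent across $i$. For each $i$ they are strongly mixing over $t$, with coefficients satisfying $\sup_i a_i(m)=O(m^{-\mu})$.

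(iii) $\theta_0$ maximizes $\mathbb E\mathcal L(\theta)$.

(iv) Within distance $\epsilon$ of $(\beta_0,\pi_{it0})$, $\ell_{it}$ is $C^4$, and its derivatives of orders one to four are bounded by $H_{it}=H(Y_{it},X_{it})$. Moreover, $\mathbb EH_{it}^{8+\nu}\le C$.

(v) $\mathcal L$ is concave on $\mathbb R^d$, and $-\mathbb E\,\partial_{\pi^2}\ell_{it}\ge c_{\min}>0$.

(vi) On $\Theta_\epsilon$, $p$ is positive and $\ln p$ is $C^2$. Uniformly on this set,
$$\|\partial_\beta\ln p\|+\|\partial_{\beta\beta'}\ln p\|=O_P(n),\quad \|\partial_\phi\ln p\|+\|\partial_{\phi\beta'}\ln p\|=O_P(\sqrt n),\quad \|\partial_{\phi\phi'}\ln p\|=O_P(1).$$

This is the part of Assumption 2.1 of Yan et al. that we use. Condition (iii) is their definition of the true value. They phrase (vi) as a comparison with the derivatives of $\mathcal L$, and list the rates above in their Assumption C.1(ix).

**Assumption 2.2 (Conditions implicit in the original argument).**

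(i) $\overline W$ is invertible and $\|\overline W^{-1}\|=O_P(1)$.

(ii) For some nonnegative $\kappa=o_P(1)$ and all $\theta\in\mathbb R^d$,
$$\ln p(\theta)-\ln p(\theta_0)\le\kappa\,n\Big\{1+\sqrt n\,\|\beta-\beta_0\|+\|\phi-\phi_0\|+|\mathcal L(\theta)-\mathcal L(\theta_0)|\Big\}.$$

**Remark 1.** Yan et al. assert (i) in their Remark 2 and use it in the first step of their proof. Since $\overline W$ depends only on the conditioning variables, we may restrict attention to $\|\overline W^{-1}\|\le C$.

Condition (ii) is one-sided and requires no smoothness. Suppose the gradient bounds of Assumption 2.1(vi) hold on a convex set outside which $p$ vanishes. Then (ii) holds with $\kappa=O_P(n^{-1/2})$, by the mean value theorem. So (ii) is no restriction if those bounds hold everywhere, or if the posterior means are computed over $\Theta_\epsilon$.

## 3. Characterization of the Posterior Means

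We first give a general result on the mean of a density proportional to $e^F$. The dimension $d$ is unrestricted, and all objects may depend on $n$.

Let $J$ be a nonrandom symmetric matrix with eigenvalues in a fixed compact subset of $(0,\infty)$. Let $s$ be a random vector. Given the data, let $Z\sim\mathcal N(J^{-1}s,J^{-1})$, and write $\mathsf E$ for expectation over $Z$ alone.

Let $R\to\infty$ be nonrandom, and let $K$ be the closed unit ball of a norm satisfying
$$R^{-2}\|z\|\le|z|_K\le R^{-1}\|z\|.\tag{3.1}$$

**Lemma 3.1.** *Let $F:\mathbb R^d\to[-\infty,\infty)$ be a random measurable function that is $C^2$ near $K$, and put $\rho(z)=\nabla F(z)-s+Jz$. Suppose that*

*(a) $\mathsf E|Z|_K=o_P(1)$;*

*(b) $\sup_{z\in K}\|\nabla^2F(z)+J\|=o_P(1)$;*

*(c) $\mathsf E[\|\rho(Z)\|^2\,1_K(Z)]=O_P(1)$;*

*(d) for some $\omega=o_P(1)$, there is wpa1 a concave $\psi:\mathbb R^d\to\mathbb R$ with $|F-\psi|\le\omega R^2$ on $K$ and $F(z)-\psi(z)\le\omega R^2|z|_K$ off $K$.*

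*Then wpa1 $e^F$ is proportional to a probability density with a finite mean $\widehat z$, and*
$$\widehat z=J^{-1}\big(s+\mathsf E[\rho(Z)1_K(Z)]\big)+o_P(1).$$

To apply the lemma to the panel, set $\theta=\theta_0+Gz$ with $G=\operatorname{diag}(n^{-1}I_k,\,n^{-1/2}I_{N+T})$. Take
$$f(z)=n\{\mathcal L(\theta_0+Gz)-\mathcal L(\theta_0)\},\qquad g(z)=\ln\frac{p(\theta_0+Gz)}{p(\theta_0)},$$
$$F=f+g,\qquad s=\nabla f(0),\qquad J=-\mathbb E\nabla^2f(0).\tag{3.2}$$
The result is Theorem 1 of Yan et al., with its terms collected.

**Theorem 1.** *Let Assumptions 2.1 and 2.2 hold. Put*
$$\mathcal B^\beta=\frac{\partial_\beta\ln p-\partial_\beta\mathcal D}{\sqrt{NT}},\qquad \mathcal B^\phi=\frac{\partial_\phi\ln p-\partial_\phi\mathcal D}{\sqrt{NT}},\qquad \mathcal B^*=\mathcal B^\beta+[\partial_{\beta\phi'}\overline{\mathcal L}]\overline{\mathcal H}^{-1}\mathcal B^\phi .$$
*The posterior means exist wpa1 and satisfy*

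*(i)* $\displaystyle\ \widehat\beta^E-\beta_0=\frac1{\sqrt{NT}}\overline W^{-1}\big(U^{(0)}+\mathcal B^*\big)+R_\beta,$

*(ii)* $\displaystyle\ \widehat\phi^E-\phi_0=\overline{\mathcal H}^{-1}\Big(\mathcal S+\mathcal B^\phi+\frac1{\sqrt{NT}}[\partial_{\phi\beta'}\overline{\mathcal L}]\overline W^{-1}\big(U^{(0)}+\mathcal B^*\big)\Big)+R_\phi,$

*where $\|R_\beta\|=o_P((NT)^{-1/2})$ and $\|R_\phi\|=o_P((NT)^{-1/4})$.*

**Remark 2.** The function $\mathcal D$ is the $\mathcal D_{\mathcal L^I}$ of Yan et al. They define it at the target mode, where $\mathcal S=\widetilde{\mathcal S}$, and differentiate it with the score centered, as in (2.1). The gradient displayed in step 2c of their proof has the opposite overall sign. The theorem holds with the sign given by their definition, which we follow.

## 4. Model-Specific Examples

### 4.1 Logit and Poisson Panels

With strictly exogenous regressors, Yan et al. recommend *Prior SE*:
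$$\ln p(\theta)=\sum_i\ln\sum_tw_{it}(\theta)+\sum_t\ln\sum_iw_{it}(\theta),\qquad w_{it}(\theta)=-\partial_{\pi^2}\ell_{it}(\beta,\pi_{it}).$$
It satisfies Assumption 2.2(ii) without truncation.

To see this, note that $w_{it}=w_{it}(\theta_0)$ is nonrandom and lies in $[c_{\min},C]$. Since $\ln x\le x-1$, $g(z)$ is at most a weighted sum of the differences $w_{it}(\theta)-w_{it}$, with weights in $(0,C/n]$. Let $\Delta_{it}$ be the change in the index $X_{it}'\beta+\pi_{it}$. By Cauchy–Schwarz,
$$\sum_{i,t} w_{it}|\Delta_{it}|\le Cn(z'Jz)^{1/2}\le Cn\|z\|.$$

In the logit model, $w_{it}(\theta)-w_{it}\le|\Delta_{it}|$, so $g(z)\le C\|z\|$. In the Poisson model,
$$w_{it}(\theta)-w_{it}=w_{it}\Delta_{it}+w_{it}(e^{\Delta_{it}}-1-\Delta_{it}).$$
The last terms are nonnegative and sum to at most $s'z-f(z)$. Hence $g(z)\le C\|z\|+Cn^{-1}(\|s\|\|z\|+|f(z)|)$. Since $\|s\|=O_P(\sqrt n)$ by Lemma A.2, both models allow $\kappa=O_P(n^{-1/2})$.

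### 4.2 Gaussian Panels

Neither part of Assumption 2.2 can be dropped. Let $N=T=n$ be even, let $\theta_0=0$, and let
$$Y_{it}=\tau(-1)^{i+t}\beta+\alpha_i+\gamma_t+\varepsilon_{it},$$
with independent standard normal errors and $0<\tau\le1$. The likelihood meets all the conditions of Yan et al. Here $\partial_{\beta\phi'}\mathcal L=0$, $\overline W=\tau^2$, and $\mathcal D$ is constant.

*The growth condition.* Take $\tau=1$ and $\epsilon=1/2$. Let $p=e^n$ where $\pi_{11}>1$, and $p=1$ elsewhere. This prior is flat on $\Theta_\epsilon$, so Theorem 1(ii) would imply that the posterior mean of $\pi_{11}$ is $o_P(1)$.

Under a globally flat prior, $\pi_{11}$ has a normal posterior with mean $o_P(1)$ and variance $(2n-1)/n^2$. The event $\{\pi_{11}>1\}$ then has mass $e^{-n/4+o_P(n)}$. Multiplying this mass by $e^n$ makes the posterior mean of $\pi_{11}$ at least $1-o_P(1)$. The expansion therefore fails, and $\kappa=o_P(1)$ cannot even be weakened to $\kappa=O_P(1)$.

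*The information bound.* Take $\tau=1/n$ and $p=e^{-\beta^2/2}$. The leading term in Theorem 1(i) is the least squares estimator $\widehat\beta\sim\mathcal N(0,1)$, but $\widehat\beta^E=\widehat\beta/2$.

## 5. Concluding Remarks

The expansion of the posterior means does not require an expansion of the posterior density. It follows from the posterior score equation once the posterior is known to lie within a bounded distance of a Gaussian law. The panel structure enters only through the elementary bounds of Appendices A and B and the calculation of one Gaussian mean. We have not revisited the further results of Yan et al. on average partial effects or on the construction of priors.

## Appendix A. Norm and Moment Bounds

### A.1 Classical Inequalities

**Logarithmic Sobolev inequality** (Bakry and Émery, 1985; for convex domains, Bobkov and Ledoux, 2000, Section 3). Let $\Pi$ be a probability measure with density proportional to $e^F$ on a convex body, where $-\nabla^2F\succeq\sigma I$ and $\sigma>0$. If a probability measure $\Gamma$ has a positive $C^1$ density with respect to $\Pi$, then
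$$E_\Gamma\ln\frac{d\Gamma}{d\Pi}\le\frac1{2\sigma}E_\Gamma\Big\|\nabla\ln\frac{d\Gamma}{d\Pi}\Big\|^2.\tag{A.1}$$
By Herbst's argument (Ledoux, 2001, Section 5.1), every real $L$-Lipschitz function $\varphi$ then satisfies
$$\ln E_\Pi\, e^{\varphi-E_\Pi\varphi}\le L^2/(2\sigma).\tag{A.2}$$

**Prékopa's inequality** (Prékopa, 1973). Let $\psi$ be concave and put $\Psi(A)=\int_Ae^{\psi}$. If $0<\tau<1$ and Borel sets satisfy $\tau A_1+(1-\tau)A_0\subset A$, then
$$\Psi(A)\ge\Psi(A_1)^\tau\,\Psi(A_0)^{1-\tau}.\tag{A.3}$$

**Davydov's inequality** (Davydov, 1968). Let $V_1,V_2$ be measurable with respect to two $\sigma$-fields with strong mixing coefficient $a$. If $1/p_1+1/p_2<1$, then
$$|\operatorname{Cov}(V_1,V_2)|\le C\,a^{1-1/p_1-1/p_2}\|V_1\|_{L^{p_1}}\|V_2\|_{L^{p_2}}.\tag{A.4}$$

### A.2 Sums over the Panel

Index the $n^2$ observations by $j=(i,t)$ and $l=(i',t')$. Call an array $(\xi_j)$ *regular* if $\xi_j$ is a function of $(Y_{it},X_{it})$, has mean zero, and satisfies $\mathbb E\|\xi_j\|^{8+\nu}\le C$. Put $c_{jl}=1\{i=i'\}(1+|t-t'|)^{-4}$. The matrix $(c_{jl})$ is symmetric with bounded row sums, so its spectral norm is bounded.

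**Lemma A.1.** *Let $\xi,\zeta$ be regular scalar arrays, and let $w_j,w_{jl}$ be nonrandom vectors in any Euclidean space. Then*

*(i) $|\mathbb E\xi_j\zeta_l|\le Cc_{jl}$;*

*(ii) $\mathbb E\big\|\sum_{j,l}w_{jl}(\xi_j\zeta_l-\mathbb E\xi_j\zeta_l)\big\|^2\le C\sum_{j,l}\|w_{jl}\|^2$;*

*(iii) $\mathbb E\big\|\sum_jw_j\xi_j\big\|^4\le C\big(\sum_j\|w_j\|^2\big)^2$.*

*Proof.* Take at most four of the variables of one individual, and split them into an earlier and a later group, $m$ periods apart. By (A.4) and Hölder's inequality, the covariance of the two products is at most
$$C(1+m)^{-\mu(4+\nu)/(8+\nu)}\le C(1+m)^{-4}\tag{A.5}$$
in absolute value. This gives (i).

For (ii) it suffices to treat scalar weights. Write
$$\operatorname{Cov}(\xi_{j_1}\zeta_{j_2},\xi_{j_3}\zeta_{j_4})=\mathbb E\xi_{j_1}\xi_{j_3}\,\mathbb E\zeta_{j_2}\zeta_{j_4}+\mathbb E\xi_{j_1}\zeta_{j_4}\,\mathbb E\zeta_{j_2}\xi_{j_3}+e_{j_1j_2j_3j_4}.$$
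Here $e$ is the mean of the fourfold product minus the three products of pair means. By independence, it vanishes unless all four observations belong to one individual.

In that case, split the four dates at their largest gap, of length $m$. If the split is two against two, the fourfold mean minus the matching product of pair means is a covariance across the gap. If it is one against three, the fourfold mean is itself such a covariance. Every remaining product contains a pair that straddles the gap. Thus $|e|\le C(1+m)^{-4}$ by (A.5).

Given $(j_1,j_2)$, at most $(6m+1)^2$ pairs $(j_3,j_4)$ produce largest gap $m$. The covariance matrix of the products $\xi_j\zeta_l$ therefore has bounded absolute row sums, and hence bounded spectral norm. This is (ii).

Finally, $\|\sum_j w_j\xi_j\|^2=\sum_{j,l} w_j'w_l\,\xi_j\xi_l$. Its mean is at most $C\sum\|w_j\|^2$ by (i), and its variance is at most $C(\sum\|w_j\|^2)^2$ by (ii). This gives (iii). ∎

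The rescaled parameter enters observation $j$ through
$$P_jz=\big(z_\beta'/n,\ (z_{\alpha_i}+z_{\gamma_t})/\sqrt n\big)'\in\mathbb R^{k+1}.$$
Since $N$ and $T$ are of order $n$,
$$\|P_j\|_F^2\le C/n,\qquad \sum_j\|P_jx\|^2\le C\|x\|^2.\tag{A.6}$$
Write $\ell_j(u)=\ell_{it}((\beta_0,\pi_{it0})+u)$. Then $f(z)$ equals $\sum_j\{\ell_j(P_jz)-\ell_j(0)\}$ plus a nonrandom quadratic. Assumption 2.1(iii)–(iv) gives $\mathbb Es=0$. Hence $s=\sum_lP_l'\zeta_l$ with the regular array $\zeta_l=\nabla\widetilde\ell_l(0)$.

**Lemma A.2.** *Let $B$ be a nonrandom $d\times d$ matrix with $\|B\|\le C$. Let $M=\sum_jP_j'\xi_jP_j$, where $(\xi_j)$ is a regular array of symmetric matrices. Then the coordinates of $Bs$ have uniformly bounded fourth moments, and*
$$\|Bs\|_4=O_P(n^{1/4}),\qquad\|M\|=O_P(n^{-1/4}),\qquad\|M\|_F=O_P(1),\qquad\|MBs\|=O_P(1).$$

*Proof.* For a unit vector $x$, we have $x'Bs=\sum_l(P_lB'x)'\zeta_l$. Its fourth moment is bounded by Lemma A.1(iii) and (A.6). Since $d\le Cn$, the claims on $Bs$ follow.

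The other claims concern two bilinear sums:
$$M^2=\sum_{j,l}P_j'\xi_j(P_jP_l')\xi_lP_l,\qquad MBs=\sum_{j,l}P_j'\xi_j(P_jBP_l')\zeta_l .$$
By (A.6), $\|P_jBP_l'\|\le C/n$ and
$$\sum_{j,l}\|P_jBP_l'\|_F^2\le C\sum_j\|P_jB\|_F^2\le Cn .$$
The same bounds hold for $B=I$. Apply Lemma A.1(ii) to the finitely many pairs of entries of the arrays. Each outer factor $P_j$ or $P_l$ contributes a further $C/n$, so
$$\mathbb E\|M^2-\mathbb EM^2\|_F^2\le C/n,\qquad \mathbb E\|MBs-\mathbb E[MBs]\|^2\le C.$$
For the means, Lemma A.1(i) and (A.6) give, for a unit vector $x$,
$$x'\mathbb E[M^2]x\le\frac Cn\sum_{j,l}c_{jl}\|P_jx\|\|P_lx\|\le\frac Cn,\qquad |x'\mathbb E[MBs]|\le\frac Cn\sum_j\|P_jx\|\le C.$$
Therefore $\|M\|^2=\|M^2\|=O_P(n^{-1/2})$, $\ \mathbb E\|M\|_F^2=\operatorname{tr}\mathbb EM^2\le C$, and $\|MBs\|=O_P(1)$. ∎

**Lemma A.3.** *Wpa1, for all $x,y,z\in\mathbb R^d$,*
$$\sum_jH_j\|P_jx\|^2\le C\|x\|^2,\qquad \sum_jH_j\|P_jx\|\|P_jy\|\|P_jz\|\le Cn^{-1/2}\|x\|\|y\|_4\|z\|_4 .$$

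*Proof.* By Lemma A.1(iii), each row or column average of $H_{it}-\mathbb EH_{it}$ has fourth moment $O(n^{-2})$. There are $O(n)$ such averages. So wpa1 all row and column sums of $(H_{it})$ are at most $Cn$. For $m\in\{2,4\}$,
$$\|P_jx\|^m\le C\big\{n^{-m}\|x_\beta\|_m^m+n^{-m/2}(|x_{\alpha_i}|^m+|x_{\gamma_t}|^m)\big\}.$$
Summing gives $\sum_jH_j\|P_jx\|^m\le Cn^{1-m/2}\|x\|_m^m$. The case $m=2$ is the first claim. The second follows from Hölder's inequality with exponents $2,4,4$. ∎

## Appendix B. Regularity Conditions

This appendix checks the hypotheses of Lemma 3.1. Define
$$M=\nabla^2f(0)+J=\sum_jP_j'\,\nabla^2\widetilde\ell_j(0)\,P_j,\qquad Q(y,z)=\frac12\sum_jP_j'\,\nabla^3\ell_j(0)[P_jy,P_jz].$$
The brackets contract two of the three indices, so $Q$ is symmetric, bilinear and vector-valued. By Lemma A.3, wpa1
$$\|Q(y,z)\|\le Cn^{-1/2}\|y\|_4\|z\|_4\quad\text{for all }y,z.\tag{B.1}$$
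The quadratic approximation to $\rho$ is
$$q(z)=\nabla g(0)+Mz+Q(z,z).$$

**Lemma B.1.** *Under Assumptions 2.1 and 2.2, the objects in (3.2) satisfy the hypotheses of Lemma 3.1 for suitable $R$ and $K$. Moreover, $\mathsf E[\rho(Z)1_K(Z)]=\mathsf Eq(Z)+o_P(1)$.*

*Proof.* **Eigenvalues of $J$.** Concavity gives $J\succeq0$. The bound (A.6) and $\|v\|^2\le Cn$ give $\|J\|\le C$. We have $J_{\phi\phi}=\overline{\mathcal H}$, and for $x\in\mathbb R^{N+T}$,
$$\sum_{i,t}(x_{\alpha_i}+x_{\gamma_t})^2+(v'x)^2=T\|x_\alpha\|^2+N\|x_\gamma\|^2+\Big(\sum_ix_{\alpha_i}\Big)^2+\Big(\sum_tx_{\gamma_t}\Big)^2 .$$
Hence $\overline{\mathcal H}\succeq n^{-1}\min(N,T)\min(c_{\min},b)\,I$. The Schur complement of this block is $\overline W$, so
$$J^{-1}=B_0+B_1\overline W^{-1}B_1',\qquad B_0=\begin{pmatrix}0&0\\0&\overline{\mathcal H}^{-1}\end{pmatrix},\qquad B_1=\begin{pmatrix}I_k\\-\overline{\mathcal H}^{-1}J_{\phi\beta}\end{pmatrix},\tag{B.2}$$
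where $J_{\phi\beta}=-n^{-1/2}\partial_{\phi\beta'}\overline{\mathcal L}$. All these matrices are bounded, so $\|J^{-1}\|\le C$.

**Choice of $K$.** Choose a nonrandom $\delta\to0$ so slowly that $\delta\ge n^{-1/8}$ and $\kappa=o_P(\delta^4)$. Put
$$R=\delta\sqrt n,\qquad |z|_K=R^{-1}\max\{\|z\|_\infty,\ \delta^2\|z\|\}.$$
Then (3.1) holds for large $n$. On $K$ we have $\|P_jz\|\le C\delta$ and $\|z\|\le\sqrt n/\delta$. In particular, $\theta_0+GK\subset\Theta_\epsilon$ for large $n$. Assumption 2.1(vi) gives
$$\sup_K\|\nabla g\|=O_P(1),\qquad\sup_K\|\nabla^2g\|=O_P(n^{-1}).\tag{B.3}$$

**Condition (a).** The coordinates of $Z$ have bounded variances. By Lemma A.2,
$$\mathsf E\|Z\|_4^4\le C(\|J^{-1}s\|_4^4+d)=O_P(n).\tag{B.4}$$
Since $\|Z\|_\infty\le\|Z\|_4$ and $\|Z\|\le d^{1/4}\|Z\|_4$, we get $\mathsf E|Z|_K=O_P(n^{-1/4}/\delta+\delta)=o_P(1)$.

**Condition (b).** On $K$, $\|\nabla^2\ell_j(P_jz)-\nabla^2\ell_j(0)\|\le C\delta H_j$. By Lemmas A.2 and A.3, wpa1
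$$\sup_K\|\nabla^2f+J\|\le\|M\|+C\delta=o_P(1).$$
Together with (B.3), this gives (b).

**Condition (c).** By Lemma A.2, (B.1), (B.3) and (B.4), wpa1
$$\mathsf E\|q(Z)\|^2\le C\big(\|\nabla g(0)\|^2+\|MJ^{-1}s\|^2+\|M\|_F^2+n^{-1}\mathsf E\|Z\|_4^4\big)=O_P(1).$$
On $K$, the second-order Taylor expansion of $\nabla\ell_j(P_jz)$ has error at most $CH_j\|P_jz\|^3\le C\delta H_j\|P_jz\|^2$. Lemma A.3 and (B.3) then give, wpa1 and uniformly on $K$,
$$\|\rho(z)-q(z)\|\le C\delta n^{-1/2}\|z\|_4^2+O_P(n^{-1/2}/\delta).$$
By (B.4), $\mathsf E[\|\rho(Z)-q(Z)\|^21_K(Z)]=o_P(1)$, which proves (c). By Cauchy–Schwarz and Markov's inequality,
$$\|\mathsf E[q(Z)1_{K^c}(Z)]\|^2\le\mathsf E\|q(Z)\|^2\;\mathsf E|Z|_K=o_P(1).$$
The last claim of the lemma follows.

**Condition (d).** Take $\psi=(1-\kappa)f$, which is concave when $\kappa\le1$. Then $F-\psi=g+\kappa f$. By Lemma A.2, $\|s\|\le d^{1/4}\|s\|_4=O_P(\sqrt n)$.

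On $K$, we have $|g|=O_P(\sqrt n/\delta)$ and, wpa1, $|f|\le\|s\|\|z\|+C\|z\|^2=O_P(n/\delta^2)$. Thus
$$\sup_K|F-\psi|/R^2=O_P(n^{-1/2}\delta^{-3}+\kappa\delta^{-4})=o_P(1).$$
Off $K$, concavity gives $f(z)\le s'z$, so $|f|+f\le2\|s\|\|z\|$. Also $\|z\|\le(\sqrt n/\delta)|z|_K$ and $|z|_K>1$. Assumption 2.2(ii) now yields
$$F(z)-\psi(z)\le\kappa\big(n+2\sqrt n\|z\|+2\|s\|\|z\|\big)\le O_P(\kappa\delta^{-3})\,R^2|z|_K,$$
uniformly in $z\notin K$. This proves (d). ∎

## Appendix C. Proof of the Main Results

### Proof of Lemma 3.1

Let $\Pi$ be the probability measure on $K$ with density proportional to $e^F$. Let $\Gamma$ be the law of $Z$ conditioned on $Z\in K$, an event of probability $1-o_P(1)$ by (a). On $K$,
$$\nabla\ln(d\Gamma/d\Pi)=-\rho .$$
By (b), $\rho$ has Lipschitz constant $o_P(1)$ on $K$. Also by (b), there is a fixed $\sigma>0$ such that $-\nabla^2F\succeq\sigma I$ on $K$ wpa1.

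**Step 1) Comparison with the Gaussian law.** Let $\varphi$ be real and $1$-Lipschitz on $K$. Jensen's inequality, followed by (A.1), (A.2) and (c), gives
$$E_\Gamma\varphi-E_\Pi\varphi\le E_\Gamma\ln\frac{d\Gamma}{d\Pi}+\ln E_\Pi e^{\varphi-E_\Pi\varphi}\le\frac{E_\Gamma\|\rho\|^2+1}{2\sigma}=O_P(1).$$
The bound does not depend on $\varphi$. Rescaling, and projecting on unit vectors, we obtain
$$\|E_\Pi\varphi-E_\Gamma\varphi\|\le O_P(1)\operatorname{Lip}(\varphi)$$
for all vector-valued Lipschitz $\varphi$. Apply this to $\rho$ and to the $1/R$-Lipschitz function $|\cdot|_K$. With (a) and (c), we get
$$E_\Pi\rho=\mathsf E[\rho(Z)1_K(Z)]+o_P(1),\qquad E_\Pi|z|_K=o_P(1).\tag{C.1}$$

Put $K_0=\{|z|_K\le1/5\}$. When $E_\Pi|z|_K\le1/10$, the Chernoff bound based on (A.2) gives
$$\Pi(K\setminus K_0)\le e^{-2c_1R^2},\qquad c_1=\sigma/400.\tag{C.2}$$

**Step 2) Integration by parts.** Let $\chi(z)=\min\{1,2(1-|z|_K)\}$ on $K$, and $\chi=0$ elsewhere. The function $\chi e^F$ is Lipschitz with compact support, so its gradient integrates to zero. Therefore
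$$E_\Pi\nabla F=E_\Pi\big[(1-\chi)\nabla F-\nabla\chi\big].$$
The integrand on the right vanishes on $K_0$.

We bound it on the rest of $K$. The diameter of $K$ is at most $2R^2$, and $J^{-1}s\in K$ wpa1 by (a) and Jensen's inequality. Also $E_\Gamma\rho=O_P(1)$, and $\rho$ has Lipschitz constant $o_P(1)$. So $\nabla F=\rho-J(z-J^{-1}s)$ is $O_P(R^2)$ uniformly on $K$, while $\|\nabla\chi\|\le2/R$ almost everywhere.

By (C.2), $E_\Pi\nabla F=o_P(1)$. Equivalently,
$$E_\Pi z=J^{-1}(s+E_\Pi\rho)+o_P(1).\tag{C.3}$$

**Step 3) The mass outside $K$.** Let $\Psi(A)=\int_Ae^\psi$. By (d) and (C.2), wpa1
$$\frac{\Psi(K\setminus K_0)}{\Psi(K_0)}\le 2e^{2\omega R^2-2c_1R^2}\le e^{-c_1R^2}.$$
For each integer $m\ge1$, let $K_m=\{m<|z|_K\le m+1\}$ and $\tau=2/(5m)$. If $x\in K_m$ and $y\in K_0$, then $2/5<|\tau x|_K\le4/5$ and $|(1-\tau)y|_K\le1/5$. Hence
$$\tau K_m+(1-\tau)K_0\subset K\setminus K_0 .$$
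Prékopa's inequality (A.3) gives $\Psi(K_m)/\Psi(K_0)\le e^{-5c_1mR^2/2}$. Using (d) again, wpa1 and for all $m\ge1$,
$$\frac{\int_{K_m}e^F}{\int_Ke^F}\le e^{(m+2)\omega R^2}\,\frac{\Psi(K_m)}{\Psi(K_0)}\le e^{-c_1mR^2}.$$
On $K_m$ we have $\|z-E_\Pi z\|\le(m+2)R^2$. So $e^F$ is integrable, $\widehat z$ exists, and wpa1
$$\|\widehat z-E_\Pi z\|\le\sum_{m\ge1}(m+2)R^2e^{-c_1mR^2}\longrightarrow0 .$$
Together with (C.1) and (C.3), this proves the lemma. ∎

### Proof of Theorem 1

By Lemmas 3.1 and B.1, the posterior means exist wpa1, and
$$\widehat z=\begin{pmatrix}n(\widehat\beta^E-\beta_0)\\ \sqrt n(\widehat\phi^E-\phi_0)\end{pmatrix}=J^{-1}\big(s+\mathsf Eq(Z)\big)+o_P(1).\tag{C.4}$$
It remains to compute $\mathsf Eq(Z)$.

**Step 1) Removing the $\beta$ direction.** With $B_0,B_1$ as in (B.2), put $Z^0=B_0JZ$. Since $B_0JB_0=B_0$,
$$Z^0\sim\mathcal N(h,B_0),\quad h=B_0s,\qquad Z^0_\beta=0,\qquad Z-Z^0=B_1Z_\beta .$$
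The vector $Z_\beta$ has only $k$ coordinates, so $\mathsf E\|Z-Z^0\|^2=O_P(1)$ by Lemma A.2. The bound (B.4) also holds for $Z^0$.

We have $Q(Z,Z)-Q(Z^0,Z^0)=Q(Z+Z^0,Z-Z^0)$. By (B.1), Lemma A.2 and Cauchy–Schwarz, wpa1
$$\mathsf E\|q(Z)-q(Z^0)\|\le\mathsf E\Big[\big(\|M\|+Cn^{-1/2}\|Z+Z^0\|_4\big)\|Z-Z^0\|\Big]=O_P(n^{-1/4}).$$

**Step 2) Replacing the third derivatives by their means.** Split $Q=\overline Q+\widetilde Q$. Let $\xi_j$ be the regular array that stacks $\partial_{\beta\pi^2}\widetilde\ell_{it}$ and $\partial_{\pi^3}\widetilde\ell_{it}$. Then
$$2\,\mathsf E\widetilde Q(Z^0,Z^0)=\frac1n\sum_jP_j'\xi_j\,\sigma_j^2+V,\qquad V=\frac1n\sum_jP_j'\xi_j\,(h_{\alpha_i}+h_{\gamma_t})^2 ,$$
where $\sigma_j^2\le C$ is the variance of $Z^0_{\alpha_i}+Z^0_{\gamma_t}$ given the data. These variances are nonrandom. So the first sum is $O_P(n^{-1/2})$, by Lemma A.1(iii) and (A.6).

To bound $V$, let $\eta_j$ be any fixed entry of $\xi_j$, and put $M_\eta=\sum_jP_j'\operatorname{diag}(0_{k\times k},\eta_j)P_j$. Lemma A.2 applies to this matrix, and
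$$x'M_\eta y=\frac1n\sum_{i,t}\eta_{it}(x_{\alpha_i}+x_{\gamma_t})(y_{\alpha_i}+y_{\gamma_t}).$$
Each $\beta$ coordinate of $V$ has the form $n^{-1}h'M_\eta h$. This is $O_P(n^{-1/2})$, because $\|h\|=O_P(\sqrt n)$ and $\|M_\eta h\|=O_P(1)$.

For the $\phi$ coordinates, take $\eta_j=\partial_{\pi^3}\widetilde\ell_{it}$. Define $y$ by $y_\beta=0$, $y_{\alpha_i}=h_{\alpha_i}^2$ and $y_{\gamma_t}=-h_{\gamma_t}^2$. Expanding the square gives
$$\sqrt n\,V_{\alpha_i}=2h_{\alpha_i}(M_\eta h)_{\alpha_i}-(M_\eta y)_{\alpha_i},\qquad \sqrt n\,V_{\gamma_t}=2h_{\gamma_t}(M_\eta h)_{\gamma_t}+(M_\eta y)_{\gamma_t}.$$
By Lemma A.2,
$$\|V_\phi\|\le n^{-1/2}\big(2\|h\|_4\|M_\eta h\|+\|M_\eta\|\|h\|_4^2\big)=O_P(n^{-1/4}).$$
Steps 1 and 2 together give
$$\mathsf Eq(Z)=\nabla g(0)+\mathsf E\big[MZ^0+\overline Q(Z^0,Z^0)\big]+o_P(1).\tag{C.5}$$

**Step 3) Identifying the bias.** Differentiate (2.1) at $\theta_0$, where $\widetilde{\mathcal S}=\mathcal S$. For each coordinate $\theta_r$,
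$$-\partial_{\theta_r}\mathcal D=n[\partial_{\theta_r\phi'}\widetilde{\mathcal L}]\overline{\mathcal H}^{-1}\mathcal S+\frac12\operatorname{tr}\Big\{[\partial_{\theta_r\phi\phi'}\overline{\mathcal L}]\big(n\overline{\mathcal H}^{-1}\mathcal S\mathcal S'\overline{\mathcal H}^{-1}+\overline{\mathcal H}^{-1}\big)\Big\}.$$
The vector $u=Z^0_\phi/\sqrt n$ has law $\mathcal N(\overline{\mathcal H}^{-1}\mathcal S,\ \overline{\mathcal H}^{-1}/n)$. The right side therefore equals
$$n\,\mathsf E\Big\{[\partial_{\theta_r\phi'}\widetilde{\mathcal L}]u+\tfrac12u'[\partial_{\theta_r\phi\phi'}\overline{\mathcal L}]u\Big\}.$$
By the chain rule, $\mathsf E[MZ^0+\overline Q(Z^0,Z^0)]=-G\,\partial_\theta\mathcal D$. Also $\nabla g(0)=G\,\partial_\theta\ln p$ and $s=nG\,\partial_\theta\mathcal L$. Equations (C.4) and (C.5) become
$$\widehat z=J^{-1}w+o_P(1),\qquad w=\begin{pmatrix}\partial_\beta\mathcal L+\mathcal B^\beta\\ \sqrt n\,(\mathcal S+\mathcal B^\phi)\end{pmatrix}.$$
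Substitute (B.2) and note that $B_1'w=U^{(0)}+\mathcal B^*$. Dividing the $\beta$ block by $n$ gives (i), with $\|R_\beta\|=o_P(n^{-1})$. Dividing the $\phi$ block by $\sqrt n$ gives (ii), with $\|R_\phi\|=o_P(n^{-1/2})$. ∎
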